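\documentclass{IEEEtran}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\load}{load}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}

\title{Exact Exponents for Sums and Joins\\ in ILP Modulo Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ILP Modulo Data solver keeps database tables outside the integer program and consults them lazily. We ask how the number of solver steps must grow with the tables when the query is fixed and every step is chosen optimally. Our model allows arbitrary linear splits and cuts, but no auxiliary variables, and each table supplies convex facts about its own witness row. We determine the worst-case exponent for two families of queries. For picking one entry from each of $k$ tables so as to reach a given sum, the exponent is $k-1$ for branch-and-cut, and $\lceil k/2\rceil$ if convex lemmas can be learned and reused. For connected joins of distinct tables on shared variables, measured in values per column, the two exponents are the tree-depth and the treewidth plus one. It follows that eager encoding can beat every lazy branch-and-cut strategy in the model by an arbitrarily large power, even on acyclic joins.
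\end{abstract}

\section{Introduction}

Database problems usually combine a small query with large tables. Manolios, Papavasileiou, and Riedewald~\cite{imd} exploit this imbalance in their ILP Modulo Data framework. The ILP solver sees only the few variables of the query, and a separate procedure checks that designated tuples of variables, the \emph{witness rows}, occur in the tables. On concrete tables, the search therefore takes place in a space whose dimension does not depend on the data.

The experiments of~\cite{imd} favor this lazy design over eager translation, and better branching is named there as a source of further gains. We ask how large those gains can be. \emph{If every split and every cut were chosen optimally, what power of the table size would a query cost? How would the answer change if the solver could reuse lemmas, as SMT solvers do?}

We model a run on an unsatisfiable instance by a refutation, which is a tree for branch-and-cut and a directed acyclic graph (DAG) when lemmas are reused. Its size counts splits, cuts, bound updates, and lemmas. Coefficients are unrestricted, and arithmetic entailment is free. There are two restrictions: the solver introduces no variables, and a table only reports that some convex region contains none of its rows. If every column has at most $N$ distinct values, the worst-case size is $N^{\alpha+o(1)}$, with $\alpha$ as follows.

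\begin{center}
\begin{tabular}{l|c|c}
Query & Tree & DAG\\ \hline
$x_1+\dots+x_k=t$, \ $x_i\in T_i$ & $k-1$ & $\lceil k/2\rceil$\\
Join with graph $H$ & $\td(H)$ & $\tw(H)+1$
\end{tabular}
\end{center}

\noindent Here $\td$ is tree-depth and $\tw$ is treewidth. Joins are connected, use each table once, and have every variable in at least two tables. The tree bound for sums extends to systems of equations in general position.

All four upper bounds come from classical algorithms. Our contribution is the lower bounds. For sums, they say that no branch-and-cut strategy improves on the exponent of nested loops, and that no choice of convex lemmas improves on that of meet-in-the-middle. For odd $k$, randomized algorithms with a smaller exponent are now known~\cite{avw,chan}, so these lie beyond the reach of such solvers. To our knowledge, none of the four lower bounds was known for arbitrary linear splits or convex lemmas. They share one geometric ingredient: a set of integers that has small sumsets, but whose Cartesian powers have no large subset in convex position.

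\vspace{4pt}
\noindent\textbf{Paper Structure}: Section~\ref{sec:example} gives an example. Section~\ref{sec:model} defines the model, states the theorems, and proves the upper bounds. Section~\ref{sec:data} builds the ingredients of the hard instances. Sections~\ref{sec:tree} and~\ref{sec:dag} prove the lower bounds, and Section~\ref{sec:eager} compares lazy and eager solving. Earlier work and open questions follow in Sections~\ref{sec:related} and~\ref{sec:conclusions}.

\section{Motivating Example}
\label{sec:example}

An investor buys one lot in each of four sectors and wants to spend as much of a budget $t$ as possible. Table $T_i$ lists the $N$ lot prices in sector $i$. If the best portfolio leaves money unspent, a proof of optimality must in particular refute
\[
x_1+x_2+x_3+x_4=t,\qquad x_i\in T_i .
\]
Trying all values of $x_1,x_2,x_3$ takes about $N^3$ steps. On some data, a well-chosen split does much better.

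\begin{example}
Let every $T_i$ be $\{2,4,\dots,2N\}$, and let $t$ be odd. Branch on $x_1+x_2$, which has $O(N)$ possible values. In each branch, one of $x_1+x_2$ and $x_3+x_4$ is fixed to an odd number. Trying the values of one variable of that pair finishes the branch. The total is $O(N^2)$.
\end{example}

We will show that for other price lists, every choice of splits and cuts needs $N^{3-\varepsilon}$ steps. In contrast, $O(N^2\log N)$ steps always suffice for a solver that can reuse lemmas of the form ``$x_1+x_2$ is not in this interval.''

\section{Refutations Modulo Data}
\label{sec:model}

We consider conjunctive decomposed formulas~\cite{imd} with concrete tables. An \emph{instance} has integer variables $x_1,\dots,x_d$, linear constraints that define a polyhedron $P\subseteq\RR^d$, and membership constraints $x_e\in T_e$. We identify a variable with its index in $[d]=\{1,\dots,d\}$, and write $e$ both for a membership constraint and for its set of variables. Each such constraint has its own finite table $T_e$. A \emph{query} specifies everything except the tables and the right-hand sides of the linear constraints.

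\begin{definition}[Conflict]
A \emph{gap} of $T_e$ is a convex subset of $\RR^e$ that contains no row of $T_e$. A convex set $K\subseteq\RR^d$ is a \emph{conflict} if some table $T_e$ has a gap that contains $x_e$ for all $x\in K\cap P\cap\ZZ^d$.
\end{definition}

In particular, a convex set that contains no integer point of $P$ is a conflict.

\begin{definition}[Tree Refutation]
A \emph{tree of splits} is a binary tree whose inner nodes branch on $c\cdot x\le b$ versus $c\cdot x>b$, for arbitrary real $c$ and $b$. The \emph{cell} of a node is the set of points of $\RR^d$ that reach it. The tree is a \emph{refutation} if all leaf cells are conflicts. Its size is the number of leaves.
\end{definition}

A cut that is valid for the integer points of the current subproblem is a split with a conflict on one side. So is a cut that is valid for the remaining rows of one table. The bounds propagation rules of~\cite{imd} are of the second kind, because the part of the current box that they discard is a gap. Thus a run with $s$ splits, cuts, and bound updates gives a tree refutation of size $O(s)$.

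\begin{definition}[DAG Refutation]
A \emph{DAG refutation} is a sequence of convex sets, the last of which contains $P\cap\ZZ^d$. Each set $K$ is either a conflict, or is \emph{derived} by a step from two earlier sets $K',K''$ with
\[
K\cap P\cap\ZZ^d\subseteq K'\cup K''.
\]
Its size is the number of sets.
\end{definition}

Each set stands for the lemma that it contains no solution. A clause of linear inequalities is false exactly on a convex set. The definition therefore covers resolution over such clauses~\cite{krajicek}, with any width and with arbitrary new inequalities as atoms. The cells of a tree refutation form a DAG refutation of at most twice the size.

\subsection{Exponents}

\begin{definition}[Exponent]
The \emph{tree exponent} of a query is the infimum of all $\alpha$ such that every unsatisfiable instance with at most $N$ distinct values per column has a tree refutation of size $O(N^\alpha)$. The \emph{DAG exponent} is defined likewise.
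\end{definition}

\begin{theorem}[Sums]
\label{thm:sum}
Consider single-column constraints $x_i\in T_i$ for $i\in[k]$, where $k\ge2$.
\begin{enumerate}
\item[(a)] Let $B$ be a $q\times k$ integer matrix, $1\le q<k$, with no zero $q\times q$ minor. The query $Bx=t$ has tree exponent $k-q$.
\item[(b)] The query $x_1+\dots+x_k=t$ has tree exponent $k-1$ and DAG exponent $\lceil k/2\rceil$.
\end{enumerate}
\end{theorem}

A \emph{join query} has no linear constraints. Its graph $H$ links two variables if they occur in a common constraint. We assume that $H$ is connected and that every variable occurs in at least two constraints. (A variable that occurs once can be projected out of its table.) Recall that the tree-depth of the empty graph is $0$, that of a connected graph is $1+\min_v\td(H-v)$, and that of any other graph is the maximum over its components.

\begin{theorem}[Joins]
\label{thm:join}
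Under these assumptions, a join query with graph $H$ has tree exponent $\td(H)$ and DAG exponent $\tw(H)+1$.
\end{theorem}

In every case, the instances that need size $N^{\alpha-\varepsilon}$ use integers of $O(\log N)$ bits, where the constant depends on the query and on $\varepsilon$.

\subsection{Upper Bounds}

To \emph{sweep} a linear form over $s$ values is to partition the current set into the $s$ slices at these values and the $s+1$ remaining open slabs. This takes $O(s)$ splits. In a DAG, the set is derived from the pieces in $O(s)$ steps, by accumulating them from left to right. We sweep a variable over the values of one fixed column in which it occurs. All the slabs are then conflicts.

\emph{Equations, trees.} Sweep $k-q$ variables in turn. Each final slice contains one point of $P$. That point is not a solution, so the slice is a conflict. The size is $O(N^{k-q})$.

\emph{Sums, DAGs.} We follow meet-in-the-middle~\cite{hs}. Let $s_j=x_1+\dots+x_j$ and $\Sigma_j=T_1+\dots+T_j$. A \emph{hole} of a finite set is a component of its complement in $\RR$. By induction on $j$, we obtain $\{s_j\in I\}$ for all holes $I$ of $\Sigma_j$. For $j=1$, these sets are conflicts.

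For $j>1$, partition $\RR$ into intervals with one entry of $T_j$ each, and merge adjacent intervals along a balanced binary tree. For every interval $J$ in this tree and every hole $I$ of $\Sigma_{j-1}+(T_j\cap J)$, derive $\{x_j\in J,\ s_j\in I\}$. If $T_j\cap J=\{a\}$, this takes two steps, from two conflicts and the set $\{s_{j-1}\in I-a\}$. Otherwise it takes one step, from sets for the two halves of $J$. Each level of the tree costs $O(N^j)$ steps, and the root has $J=\RR$.

Do this up to $j=\lceil k/2\rceil$, and separately for the other variables. Then sweep $s_j$ over $\Sigma_j$. The slabs have been derived. For a slice $s_j=a$, unsatisfiability puts $t-a$ in a hole of the other sumset. The total is $O(N^{\lceil k/2\rceil}\log N)$.

\emph{Joins, trees.} Sweep a variable whose removal lowers the tree-depth of the current component, which is initially $H$. In each slice, either a fully assigned constraint fails, which gives a conflict, or the constraints meeting some remaining component are unsatisfiable. Recurse on that component only. The size is $O(N^{\td(H)})$.

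\emph{Joins, DAGs.} We use variable elimination~\cite{dechter}. An optimal elimination order gives a rooted tree on the variables in which every edge of $H$ joins an ancestor and a descendant, and the subtree at $v$ has a set $S_v$ of at most $\tw(H)$ outside neighbors. Working upwards, derive $\{x_{S_v}=y\}$ for each tuple $y$ of column values under which the constraints meeting this subtree are unsatisfiable. One sweep of $x_v$ does this, since each slice is a conflict or lies in a set derived for a child. The size is $O(N^{\tw(H)+1})$.

\section{The Hard Data}
\label{sec:data}

Fix the query and a small $\delta>0$. Implied constants may depend on both. We will let $\delta$ tend to $0$ at the end of each lower bound.

\subsection{A Progression with Few Convex Subsets}

Fix an integer $R>3d^3/\delta$. For a large integer $m$, let $L=m^{2d+1}$ and $\lambda_j=L^{2^j}$, and define
\[
G=\Big\{\sum_{j=1}^R \xi_j\lambda_j \ \Big|\ \xi_j\in\{0,\dots,m-1\}\Big\}.
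\]
We call $\xi_j$ the digit at \emph{level} $j$. The set $G$ has $n=m^R$ elements, each of magnitude $n^{O(1)}$. We take $R$ divisible by $(d+1)!$, so that the roots of $n$ used below are integers. Adding digit by digit shows that every fixed $q\times d$ integer matrix $B$ satisfies
\begin{equation}
|\{Bx \mid x\in G^d\}|=O(n^q).
\label{eq:sumset}
\end{equation}

\begin{lemma}[Few Vertices]
\label{lem:vertices}
For large $m$ and every $Y\subseteq G^d$, the polytope $\conv(Y)$ has at most $n^\delta$ vertices.
\end{lemma}

\begin{proof}
Let $D=\{1-m,\dots,m-1\}^d$, let $Q=d\cdot d!\cdot m^d$, and let $c\in\RR^d$. We first show that the nonzero values $|c\cdot z|$, for $z\in D$, lie in at most $d$ intervals $[w_i,Qw_i]$ with $w_i>0$.

Choose $z_1,\dots,z_d\in D$ in turn, with $z_i$ minimizing $w_i=|c\cdot z_i|$ outside the span of its predecessors. Then $w_1\le\dots\le w_d$. For nonzero $z\in D$, let $i$ be least such that $z_1,\dots,z_i$ span $z$. By minimality, $|c\cdot z|\ge w_i$. By Cramer's rule, the coordinates of $z$ in this basis have magnitude at most $d!\,m^d$. Hence $|c\cdot z|\le Qw_i$.

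Call a level $j$ \emph{exceptional} for $c$ if some nonzero $\lambda_j|c\cdot z|$ is within a factor $R$ of some $\lambda_{j'}|c\cdot z'|$, where $j'\ne j$ and $z,z'\in D$. The two intervals that contain $|c\cdot z|$ and $|c\cdot z'|$ confine $\lambda_j/\lambda_{j'}$ to a range whose endpoints have ratio $(RQ)^2<L$. This range contains at most one power of $L$, and the exponent $2^j-2^{j'}$ determines $j$. So at most $d^2$ levels are exceptional.

For each vertex $x$ of $\conv(Y)$, choose $c$ that is maximized over $Y$ only at $x$. Label $x$ with
\begin{enumerate}
\item the signs of $c\cdot(\lambda_jz-\lambda_{j'}z')$, for all $j,j'\in[R]$ and $z,z'\in D$;
\item the set of levels that are exceptional for $c$;
\item the digits of $x$ at these levels.
\end{enumerate}
The first item is a face of an arrangement of $O(m^{2d})$ hyperplanes in $\RR^d$, so it has $O(m^{2d^2})$ possible values. In all there are $O(m^{2d^2+d^3})$ labels, which is at most $n^\delta$ for large $m$.

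Suppose that distinct vertices $x,x'$, with vectors $c,c'$, have the same label. Write $x-x'=\sum_j\lambda_jz^{(j)}$, where $z^{(j)}\in D$ is the difference of their digits. It vanishes at exceptional levels. So in the positive sum $\sum_j\lambda_j\,c\cdot z^{(j)}$, the term of largest magnitude is more than $R$ times as large as any other, and it is positive. By the first item, the same term is largest and positive for $c'$. Its level is not exceptional for $c'$, so $c'\cdot(x-x')>0$. This contradicts the choice of $c'$.
\end{proof}

A \emph{trace} is a set $K\cap G^d$ with $K$ convex. A trace is determined by the vertices of its convex hull, so there are only $\exp(O(n^\delta\log n))$ traces.

\subsection{A Parity System for Joins}

For a join query we use the parity construction of Cai, F\"urer, and Immerman~\cite{cfi}. A value for variable $v$ is a vector of bits $\beta_{v,e}$, one for each constraint $e\ni v$, with even sum. Fix a constraint $e_0$. Constraint $e$ requires $\sum_{v\in e}\beta_{v,e}$ to be odd if $e=e_0$, and even otherwise. For a suitable constant $g$, we name the values of each variable by \emph{colors} in $[g]$, allowing several names for one value.

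The sum of all bits is even, so no assignment $\pi\in[g]^d$ satisfies every constraint. We say that $\pi$ \emph{fails at} $e$ if it violates $e$ and nothing else. The assignment whose bits are all zero fails at $e_0$.

\begin{lemma}[Moving the Failure]
\label{lem:move}
Let $C$ be a connected set of variables, and let $\pi$ fail at a constraint that meets $C$. By changing $\pi$ only inside $C$, we can make it fail at any chosen constraint that meets $C$. By such a change we can also make it satisfy any chosen constraint.
\end{lemma}

\begin{proof}
If $v$ lies in distinct constraints $e$ and $e'$, flipping $\beta_{v,e}$ and $\beta_{v,e'}$ moves the failure from $e$ to $e'$. Repeat this along a path in $C$. The last claim follows because at least two constraints meet $C$.
\end{proof}

\section{Lower Bounds for Branch-and-Cut}
\label{sec:tree}

We color the values in $G$ at random, and turn a small tree of splits into a procedure that asks for the colors of only a few variables.

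\begin{fact}[Janson's Inequality~\cite{janson}]
\label{fact:janson}
Select the elements of a finite set independently. Given finitely many nonempty subsets, not necessarily distinct, let $E_i$ be the event that the $i$th subset is selected entirely. Let $\mu=\sum_i\Pr[E_i]$. Let $\Lambda=\sum\Pr[E_i\cap E_j]$, summed over all ordered pairs of intersecting subsets, including $i=j$. The probability that no $E_i$ occurs is at most $\exp(-\mu^2/(2\Lambda))$.
\end{fact}

Let $r\le d$, let $g\le n^{1-3\delta}$, and put $\theta=1/(gn^{2\delta})$. Choose independent, uniformly random maps $\chi_1,\dots,\chi_d:G\to[g]$. A point $x\in G^d$ \emph{realizes} $\sigma:F\to[g]$ if $\chi_i(x_i)=\sigma(i)$ for all $i\in F$.

\begin{lemma}[Simulation]
\label{lem:sim}
With probability $1-o(1)$, the following holds for every polyhedron $P$ in which any $r$ coordinates determine the point and $|P\cap G^d|\ge n^{r-\delta}$, and for every tree of splits, say with $S$ leaves. There is a procedure that adaptively asks for colors of variables. Whatever the answers, it stops with answers $\sigma:F\to[g]$, where $|F|\le r$, such that
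\begin{enumerate}
\item[(a)] $S\ge\frac12\, n^{-\delta}(n\theta)^{|F|}$, and
\item[(b)] some leaf cell contains, for every extension of $\sigma$ to at most $r$ variables, a point of $P\cap G^d$ that realizes it.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $X[J{=}y]=\{x\in X\mid x_J=y\}$. Given $F$, call $J\subseteq[d]\setminus F$ \emph{admissible} if $1\le|J|\le r-|F|$. A nonempty set $X$ is \emph{$F$-spread} if $x_F$ is constant on $X$ and
\[
|X[J{=}y]|\le\theta^{|J|}|X|\quad\text{for all admissible $J$ and all $y$.}
\]
Let $\ell(X)$ be the number of leaf cells that meet $X$. Put
\[
\rho=\lceil\log_{3/2}n^d\rceil,\qquad \eta=\frac1{2\rho},\qquad \kappa=\frac{3\cdot2^d}{\eta}.
\]
The procedure maintains an $F$-spread set $X\subseteq P\cap G^d$ whose points realize the answers so far. It starts with $F=\emptyset$ and $X=P\cap G^d$. This set is spread because $|X[J{=}y]|\le n^{r-|J|}$ and $\theta\ge n^{\delta-1}$.

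\emph{One round.} Suppose $\ell(X)\ge2$. Descending from the root to the child with more leaves that meet $X$, we find a node that has between one third and two thirds of these leaves below it. Let $K$ be its cell. Choose $Y\in\{X\cap K,\ X\setminus K\}$ with $|Y|/\ell(Y)\ge|X|/\ell(X)$. Then $|Y|\ge|X|/3$ and $\ell(Y)\le\frac23\ell(X)$.

Next we remove parts from $Y$, as in the density-restoring partition of~\cite{gpw}. Let $Y'$ denote what remains. While $|Y'|\ge(1-\eta)|Y|$ and $Y'$ is not $F$-spread, choose an inclusion-maximal admissible $U$ for which some $y$ has $|Y'[U{=}y]|>\theta^{|U|}|Y'|$. Remove the part $Y'[U{=}y]$. Ties are broken by a fixed rule. By maximality, the part is $(F\cup U)$-spread. Its size is at least $(1-\eta)\theta^{|U|}|Y|$.

If the loop ends with $|Y'|\ge(1-\eta)|Y|$, then $Y'$ is $F$-spread. We replace $X$ by $Y'$ and ask nothing.

Otherwise, for some $U$, the union $Z$ of the parts removed with that $U$ has size at least $\eta|Y|/2^d\ge|X|/\kappa$. Since $Z\subseteq X$ and $X$ is $F$-spread,
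\begin{equation}
|Z[J{=}y]|\le\kappa\,\theta^{|J|}|Z|\quad\text{for all $\emptyset\ne J\subseteq U$ and all $y$.}
\label{eq:spread}
\end{equation}
Ask for the colors of $U$. We show next that some point of $Z$ realizes the answers. Replace $X$ by the part containing that point, and $F$ by $F\cup U$.

\emph{Realizing the answers.} Fix a nonempty $Z$ and a nonempty $U$ that satisfy Equation~\ref{eq:spread}, and fix colors for $U$. Apply Fact~\ref{fact:janson} to the events that $x$ realizes these colors, for $x\in Z$. Here $\mu=|Z|g^{-|U|}$. At most $\kappa\theta^{|J|}|Z|^2$ pairs agree exactly on $J$ within $U$, and each contributes $g^{|J|-2|U|}$ to $\Lambda$. Therefore $\Lambda\le2^d\kappa\,n^{-2\delta}\mu^2$. The probability that no point of $Z$ realizes the colors is $\exp(-\Omega(n^{2\delta}/\log n))$.

There are at most $\rho$ rounds, since initially $\ell(X)\le n^d$. The initial set is a trace. Each round is described by the trace of $K$, the side taken, and the part or remainder kept. A set $Z$ is described in the same way, with $U$ in place of the last part. These descriptions can be decoded without knowing the tree or the coloring. So all sets $X$ and $Z$ that can arise belong to one family, independent of the coloring, of size $\exp(O(n^\delta\log^2n))$. Take a union bound over this family, over $U$, and over the colors. With probability $1-o(1)$, every member that satisfies Equation~\ref{eq:spread} for a set $U$ realizes all colorings of $U$.

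\emph{The end.} The procedure stops when $\ell(X)=1$. The final $X$ satisfies Equation~\ref{eq:spread} for every admissible $U$, which gives (b). A round that asks for $u\ge0$ colors multiplies $|X|/\ell(X)$ by at least $(1-\eta)\theta^u$. Since $(1-\eta)^\rho\ge\frac12$, the final set has
\[
n^{r-|F|}\ \ge\ |X|\ \ge\ \tfrac12\,\theta^{|F|}\,n^{r-\delta}/S .
\]
This gives (a).
\end{proof}

\subsection{Equations}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sum}(a)]
Take $d=k$, $r=k-q$, $n=N^{k+1}$, and $g=N^k$. Let $T_i=\chi_i^{-1}(1)$. Fix a coloring for which Lemma~\ref{lem:sim} holds and every $|T_i|$ is at most $2N$.

By the assumption on minors, any $r$ coordinates determine a solution of $Bx=t$. So each $t$ has at most $n^r$ solutions in $G^k$. The values of $t$ that make the instance satisfiable account for at most $(2N)^kn^r=o(n^k)$ points of $G^k$. By Equation~\ref{eq:sumset}, the values with fewer than $n^{r-\delta}$ solutions also account for $o(n^k)$ points. Choose $t$ of neither kind.

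Apply Lemma~\ref{lem:sim} to a tree refutation, and answer every question with color $1$. Suppose $|F|<r$. Then the leaf cell in (b) contains, for each $i$, an integer point of $P$ with $x_i\in T_i$. Such a cell is not a conflict. Hence $|F|=r$, and
\[
S\ge\tfrac12\,N^r\,n^{-(2r+1)\delta}.
\]
Since $\delta$ is arbitrary, the exponent is at least $r$. The case $q=1$ gives the tree exponent in Theorem~\ref{thm:sum}(b).
\end{proof}

\subsection{Joins}

\begin{proof}[Proof of the tree lower bound in Theorem~\ref{thm:join}]
Take $r=d$, $N=n$, and the constant $g$ of the parity system. Let $T_e$ consist of the tuples in $G^e$ whose colors satisfy the parity constraint $e$. The instance is unsatisfiable.

Apply Lemma~\ref{lem:sim}, and answer the questions one variable at a time. While $|F|<\td(H)$, we maintain a component $C$ of $H-F$ with $\td(C)\ge\td(H)-|F|$, and an assignment $\pi$ that extends the answers and fails at a constraint meeting $C$. Initially $C=H$.

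Suppose that $v$ is asked and $|F|+1<\td(H)$. If $v\notin C$, answer $\pi_v$. If $v\in C$, choose a component $C'$ of $C-v$ with $\td(C')\ge\td(C)-1\ge1$. Use Lemma~\ref{lem:move} to move the failure to a constraint meeting $C'$. Then answer $\pi_v$ and replace $C$ by $C'$. Later questions are answered arbitrarily.

If the procedure stops with $|F|<\td(H)$, Lemma~\ref{lem:move} shows that each constraint is satisfied by some extension of the answers. The leaf cell in (b) is then not a conflict. Hence $|F|\ge\td(H)$, and $S=\Omega(N^{(1-2\delta)\td(H)-\delta})$.
\end{proof}

\section{Lower Bounds for Lemma Learning}
\label{sec:dag}

For DAGs we scale $G^d$ by a large factor $M$ and place a small contradiction next to many of the scaled points. We show that each contradiction needs a step of a special kind, and that one step serves few of them. The first lemma describes a convex set near all scaled points at once.

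\begin{lemma}[Boundaries]
\label{lem:boundary}
Fix a finite set $\Pi\subseteq\ZZ^d$. There is $b_0=n^{O(1)}$ with the following property. Let $\mathcal H$ be the family of hyperplanes $c\cdot x=b$ whose coefficients $c_i,b$ are integers of magnitude at most $b_0$, and let $M=nb_0$. Every convex set $K$ has a \emph{list} of $O(n^{d\delta})$ members of $\mathcal H$ such that, for all $a\in G^d$ and $\pi,\pi'\in\Pi$,
\[
\pi-\pi'\perp W(K,a)\ \Longrightarrow\ \big(Ma+\pi\in K\Leftrightarrow Ma+\pi'\in K\big).
\]
Here $W(K,a)$ is the span of the normals of the listed hyperplanes through $a$.
\end{lemma}

\begin{proof}
For $\pi\in\Pi$, let $Y_\pi=\{a\in G^d\mid Ma+\pi\in K\}$. If $Y_\pi$ is nonempty, its convex hull is defined by at most $2d$ inequalities for the affine hull and one for each facet. By Lemma~\ref{lem:vertices}, there are at most $n^{d\delta}$ facets. By Cramer's rule, the coefficients can be integers bounded by some $b_0=n^{O(1)}$. We also require $b_0\ge d\max G$. List the hyperplanes of these inequalities, for all $\pi$.

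Suppose $Ma+\pi\in K$ and $Ma+\pi'\notin K$. By convexity, $K$ contains $M\conv(Y_\pi)+\pi$. So $a+(\pi'-\pi)/M$ violates one of the inequalities $c\cdot x\le b$ for $Y_\pi$, while $a$ satisfies it. For large $n$,
\[
0\ \le\ b-c\cdot a\ <\ c\cdot(\pi'-\pi)/M\ <\ 1 .
\]
Integrality gives $c\cdot a=b$. Thus $c\in W(K,a)$, and $c$ is not orthogonal to $\pi-\pi'$.
\end{proof}

The property persists if hyperplanes are added to a list. For a subspace $W\subseteq\RR^d$ and $U\subseteq[d]$, let $W_U$ be the projection of $W$ onto the coordinates in $U$. Given $N\le n$, define
\[
\load(W)=\max_{U\subseteq[d]}N^{|U|}\,n^{-\dim W_U}.
\]
Form sets $A_1,\dots,A_d$ by including each element of $G$ in each set independently with probability $p=N/n$. Let $A=A_1\times\dots\times A_d$.

\begin{lemma}[Sampling]
\label{lem:sample}
With probability $1-o(1)$, every nonempty intersection $\Phi$ of members of $\mathcal H$ satisfies $|\Phi\cap A|\le n^\delta\load(W)$, where $W$ is the normal space of $\Phi$.
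\end{lemma}

\begin{proof}
Expand the $s$th moment of $|\Phi\cap A|$ as a sum over sequences of $s$ points of $\Phi\cap G^d$. Given the earlier points, group the choices of the next point by the set $U$ of coordinates in which it takes a new value, and by its values outside $U$. There are at most $s^d$ groups. A group has at most $n^{|U|-\dim W_U}$ points, and each contributes a factor $p^{|U|}$. The moment is therefore at most $(s^d\load(W))^s$.

By Markov's inequality, the bound fails for $\Phi$ with probability at most $(s^dn^{-\delta})^s$. Each $\Phi$ is cut out by at most $d$ hyperplanes, so there are $n^{O(1)}$ of them. A large constant $s$ makes the union bound succeed.
\end{proof}

Below, $N$ is a fixed root of $n$. Fix sets $A_i$ that satisfy Lemma~\ref{lem:sample} and have sizes in $[N/2,2N]$. For a step that derives $K$ from $K'$ and $K''$, its \emph{space at $a$} is
\[
W(K,a)+W(K',a)+W(K'',a).
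\]
This is the normal space of the intersection of all hyperplanes through $a$ in the three lists. As $a$ varies, there are $O(n^{d^2\delta})$ such intersections. Hence, for any $\gamma$, the number of points $a\in A$ at which a given step has a space of load at most $\gamma$ is
\begin{equation}
O\big(n^{(d^2+1)\delta}\,\gamma\big).
\label{eq:step}
\end{equation}

\subsection{Sums}

Take $d=k$, $h=\lfloor k/2\rfloor$, and $n=N^h$. Call an index $i$ \emph{central} for a subspace $W$ if, in every $c\in W$, fewer than $k/2$ entries are smaller than $c_i$ and fewer than $k/2$ are larger. An index that is central for $W$ is central for its subspaces. If $i$ and $j$ are both central, then $c_i=c_j$ for all $c\in W$. Indeed, if $c_i<c_j$, each of the $k$ entries would be larger than $c_i$ or smaller than $c_j$.

\begin{lemma}[Medians]
\label{lem:median}
If $W$ contains the all-ones vector $\mathbf 1$ and has no central index, then $\load(W)\le1$.
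\end{lemma}

\begin{proof}
Suppose $|U|>h\dim W_U$ for some $U$. Then $U\ne\emptyset$, so $\dim W_U\ge1$. If $\dim W_U=1$, every $c\in W$ is constant on $U$, and $|U|>k/2$. The members of $U$ are then central. If $\dim W_U\ge2$, the inequalities $k\le2h+1\le3h$ force $k$ to be odd, $U=[k]$, and $\dim W=2$. So $W$ is spanned by $\mathbf 1$ and one vector $c$, and a position of the median of $c$ is central.
\end{proof}

\begin{proof}[Proof of the DAG lower bound in Theorem~\ref{thm:sum}(b)]
By Equation~\ref{eq:sumset}, there is $t_0$ such that $A^*=\{a\in A\mid\sum_ia_i=t_0\}$ has size $\Omega(N^k/n)=\Omega(N^{\lceil k/2\rceil})$. Let $\Pi$ consist of the unit vectors $\ee_1,\dots,\ee_k$, and set
\[
T_i=\{Mb\mid b\in A_i\},\qquad t=Mt_0+1 .
\]
The instance is unsatisfiable modulo $M$. For $a\in A^*$, each $Ma+\ee_i$ is an integer point of $P$ that violates only the $i$th membership constraint.

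Take a DAG refutation of size $S$. Replace each conflict by a slab $\{x\mid x_i\in\Gamma\}$, where $\Gamma$ is a gap of $T_i$ that witnesses the conflict. All steps remain valid. Give each derived set its list from Lemma~\ref{lem:boundary}. For a slab, at most one $b\in A_i$ has $Mb+1\in\Gamma$, because $\Gamma$ is an interval that avoids $T_i$. Let its list be the hyperplane $x_i=b$ if such $b$ exists, and empty otherwise. Finally, add $\sum_ix_i=t_0$ to every list.

By Lemma~\ref{lem:median} and Equation~\ref{eq:step}, a given step has a space without a central index at only $O(n^{(k^2+1)\delta})$ points of $A^*$. We claim that every $a\in A^*$ has such a step. This gives
\[
S=\Omega\big(N^{\lceil k/2\rceil}\,n^{-(k^2+1)\delta}\big),
\]
as required.

Suppose instead that the space of every step at $a$ has a central index. Call a set $K$ of the refutation \emph{live} if it contains $Ma+\ee_i$ for some $i$ that is central for $W(K,a)$.

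No slab is live. A slab for $T_i$ can contain $Ma+\ee_j$ only if $j=i$ and $Ma_i+1\in\Gamma$. In that case $\ee_i\in W(K,a)$. The vector $\ee_i$ has $k-1\ge k/2$ entries below its $i$th, so $i$ is not central.

The last set contains all $k$ points $Ma+\ee_j$. It is therefore derived, and by our assumption it is live.

Now let a live set $K$ be derived from $K'$ and $K''$, with $i$ witnessing that it is live. Let $j$ be central for the space of this step. Both $i$ and $j$ are central for $W(K,a)$, so $\ee_i-\ee_j\perp W(K,a)$. By Lemma~\ref{lem:boundary}, $Ma+\ee_j\in K$. This point lies in $K'$ or $K''$, and that set is live. So there is no earliest live set, a contradiction.
\end{proof}

\subsection{Joins}

\begin{fact}[Havens~\cite{st}]
\label{fact:haven}
If $\tw(H)=w$, one can assign to each vertex set $I$ of size at most $w$ a component $C(I)$ of $H-I$, so that $I\subseteq I'$ implies $C(I')\subseteq C(I)$.
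\end{fact}

\begin{proof}[Proof of the DAG lower bound in Theorem~\ref{thm:join}]
Take $w=\tw(H)$, $n=N^d$, and $\Pi=[g]^d$, with $g$ from the parity system. Let $T_e$ consist of all rows $(Ma+\pi)_e$ such that $a\in A$ and $\pi$ satisfies the parity constraint $e$. Each column has at most $2gN$ values. The instance is unsatisfiable, since the residues of a solution modulo $M$ would satisfy the parity system.

The \emph{support} of $W$ is the set of coordinates on which $W$ is not identically zero. Suppose that it has more than $w$ elements. A set $U$ that meets the support contributes at most $N^d/n=1$ to the maximum defining $\load(W)$. Any other $U$ has at most $d-w-1$ elements. Hence $\load(W)\le N^{d-w-1}$. We claim that at every $a\in A$, some step has a space with such a support. Since $|A|=\Omega(N^d)$, Equation~\ref{eq:step} then gives
\[
S=\Omega\big(N^{w+1}\,n^{-(d^2+1)\delta}\big).
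\]

Suppose that all steps have supports of size at most $w$ at $a$. Let $I_K$ be the support of $W(K,a)$. By Lemma~\ref{lem:boundary}, whether $Ma+\pi$ lies in $K$ depends only on the entries of $\pi$ in $I_K$. Call $K$ \emph{live} if $|I_K|\le w$ and $K$ contains some $Ma+\pi$ where $\pi$ fails at a constraint meeting $C(I_K)$.

A live set is not a conflict. Indeed, Lemma~\ref{lem:move} lets us satisfy any chosen constraint by changing $\pi$ inside $C(I_K)$, and the point stays in $K$. The last set contains all points $Ma+\pi$. So it is derived, and Lemma~\ref{lem:move}, applied to all of $H$, shows that it is live.

Let a live set $K$ be derived from $K'$ and $K''$, and let $I=I_K\cup I_{K'}\cup I_{K''}$. Then $|I|\le w$ and $C(I)\subseteq C(I_K)$. Change $\pi$ inside $C(I_K)$ so that it fails at a constraint meeting $C(I)$. The point stays in $K$, and hence lies in $K'$ or $K''$. That set is live, because $C(I)$ is contained in both $C(I_{K'})$ and $C(I_{K''})$. Again there is no earliest live set.
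\end{proof}

\section{Application: Lazy versus Eager Solving}
\label{sec:eager}

The \emph{eager} encoding of $x_e\in T_e$ has a $0/1$ selector $b_{e,y}$ for each row $y$, with $\sum_yb_{e,y}=1$ and $x_e=\sum_yb_{e,y}\,y$. Consider the chain query
\[
x_1\in T_0,\qquad (x_i,x_{i+1})\in T_i\ \ (1\le i<d),\qquad x_d\in T_d .
\]
It is acyclic, so a database engine decides it in near-linear time~\cite{yannakakis}.

\begin{corollary}
\label{cor:eager}
Fix $d$ and $\varepsilon>0$. For infinitely many $\nu$, some unsatisfiable chain instance with at most $\nu$ rows per table needs tree refutations of size at least $\nu^{\lceil\log_2(d+1)\rceil/2-\varepsilon}$. The eager encoding of every unsatisfiable chain instance with at most $\nu$ rows per table has a branch-and-bound tree with $O(\nu^2)$ leaves. This tree branches only on selectors, and the linear relaxation is infeasible at every leaf.
\end{corollary}

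\begin{proof}
A path on $d$ vertices has tree-depth $\lceil\log_2(d+1)\rceil$. Theorem~\ref{thm:join} gives the first claim, with $\nu=N^2$.

Call a row \emph{supported} if it belongs to $T_0$ or agrees with a supported row of the preceding table. Process the unsupported rows table by table, from left to right, and branch on the selector of each. Where it is $1$, branch in turn on the selectors of the supported rows of the preceding table. Setting one of them to $1$ gives the shared variable two values. Setting all of them to $0$ leaves that table with no selected row. This side therefore has at most $\nu+1$ leaves. Continue on the side where the selector is $0$. Since the instance is unsatisfiable, $T_d$ has no supported row, and the last leaf is also infeasible.
\end{proof}

\subsection{Discussion}

The separation begins at $d=16$ and grows without bound. It concerns the worst case, and is consistent with the good performance of lazy solving on the benchmarks of~\cite{imd}. It also identifies a remedy that keeps the tables lazy. With lemma reuse, a chain has DAG exponent at most $2$, whatever its length.

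The restrictions of the model matter. Corollary~\ref{cor:eager} shows that auxiliary variables can lower the cost. The sum instances of Section~\ref{sec:dag} yield at once to a divisibility argument, which is not a convex lemma. Finally, the abstract BC($T$) calculus~\cite{imt} permits one step to use any consequence of all the theory constraints together. Our bounds concern its instantiation with linear splits and a procedure that inspects one table at a time.

\section{Related Work}
\label{sec:related}

Trees of linear splits are studied in proof complexity as Stabbing Planes~\cite{sp}. Gl\"aser and Pfetsch~\cite{gp} prove superpolynomial lower bounds for them by interpolation. Hirsch and Sluch~\cite{hirsch} prove exponential lower bounds for DAG-like resolution over inequalities without the Boolean box axioms, also by exploiting the freedom to choose large values. These results let the number of variables grow. Here it is fixed, the hardness comes from the tables, and the exponents are exact.

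Erickson~\cite{erickson} proves an $\Omega(N^{\lceil k/2\rceil})$ bound for $k$-SUM in decision trees whose tests involve at most $k$ input numbers. Our DAG instances share his idea of using many near-solutions. That model charges for tests on the table entries, and its cost falls to near-linear once a test may involve $2k$ entries~\cite{klm}. Our model charges for regions in the space of witness rows, and a region may depend on all the data.

Abo Khamis et al.~\cite{tetris} treat joins as resolution over axis-parallel gap boxes. They prove upper and lower bounds, including a separation on acyclic queries between ordered resolution with and without caching. We allow all convex sets and impose no variable order. Schoell and Vinall-Smeeth~\cite{circuits} relate tree-depth and treewidth to the size of circuits that represent the answers of a join; our instances have no answers to represent. Combining parity systems with graph searching is standard in the study of local consistency~\cite{abd}.

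De Carufel et al.~\cite{grids} construct Cartesian products with only $O(\log^{d-1}n)$ points in convex position. Their factors are built at unrelated scales, and the construction does not provide Equation~\ref{eq:sumset}. Lemma~\ref{lem:vertices} accepts a weaker vertex bound in exchange for this property, which both of our bounds for sums need. A union bound over few possible proof lines is central to the tree-like lower bounds of de Rezende et al.~\cite{semantic}. Lemma~\ref{lem:sim} combines that idea with the partition technique of~\cite{gpw}. Section~\ref{sec:dag} is a form of bottleneck counting~\cite{haken}.

\section{Conclusions and Future Work}
\label{sec:conclusions}

We determined the worst-case exponents of sum queries and join queries for lazy convex reasoning over the variables of the query. For these families, arbitrary splits and cuts do not improve on the exponent of branching on table values. Reusing lemmas improves it for every sum with $k\ge4$ and for every join with $\td(H)>\tw(H)+1$.

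General systems of equations behave differently. Consider five single-column tables, with
\[
x+y=z,\qquad x-y+u+v=t .
\]
Katz and Tao~\cite{kt} show that if $x$, $y$, and $x+y$ each range over at most $N$ values, then $x-y$ takes at most $N^{11/6}$ values. Sweep $x-y$ over these values. Sweep $u$ in each slice. In each slab, sweep $x$, and then sweep $y$ over the entries that remain possible. This is a tree refutation of size $O(N^{17/6})$, although $P$ has dimension $3$. We do not know the exponent of this query.

Other open directions are (a) the exponents of joins measured in rows instead of values per column, (b) lower bounds that allow divisibility lemmas or a bounded number of auxiliary variables, and (c) explicit hard tables to replace our random ones.

\end{document}
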